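\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\Om}{\Omega_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{On the number of random projections needed\\ to test uniformity on the hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random projection method tests uniformity on the hypersphere $\Om$ by inspecting a sample of size $n$ along $m$ independent uniform directions. One direction is known to give consistency. We determine the price of using few directions, for every fixed $q\ge2$ and densities of Sobolev smoothness $s>q/2$. Among the tests that keep their level whenever the $m$ projections have their null distribution, the minimax $L^2$ separation radius is, up to constants and for all $n\ge2$ and $m\ge1$,
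\[
\max\Big\{\big(m^{2/(q-1)}\log n\big)^{-s},\ (n^2m)^{-s/(4s+2q-1)},\ n^{-2s/(4s+q)}\Big\}.
\]
Thus a fixed number of directions gives only a logarithmic rate, and order $n^{2(q-1)/(4s+q)}$ directions are necessary and sufficient to reach the rate of unrestricted tests. The lower bound also holds asymptotically for the usual random-projection Kolmogorov--Smirnov test, whereas the Cram\'er--von Mises and Anderson--Darling tests that integrate over all directions have a polynomial rate. The proof rests on a new uncertainty principle: a spherical harmonic of degree $k$ keeps at least a fraction $c\exp(-Ck\delta^{2/(q-1)})$ of its squared norm outside any set of probability $\delta\le1/2$. This is optimal up to the values of $c$ and $C$.
\end{abstract}
\noindent{\small\textbf{Keywords:} Directional data; Minimax testing; Random projections; Spherical harmonics; Uncertainty principle; Uniformity.}

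\section{Introduction}

A sample $X_1,\ldots,X_n$ of directional data lies on the hypersphere $\Om:=\{x\in\mathbb R^{q+1}:x'x=1\}$. The first question about such a sample is usually whether it has any structure at all. If the observations are independent with distribution $\mathrm P$, and $\nu$ is the uniform probability on $\Om$, this is the problem
\[
\Hc_0:\mathrm P=\nu\quad\text{vs.}\quad\Hc_1:\mathrm P\ne\nu .
\]
See Mardia and Jupp (2000) for background and Garc\'ia-Portugu\'es and Verdebout (2018) for a review.

Many tests reduce this problem to dimension one. Building on the sharp Cram\'er--Wold theorem of Cuesta-Albertos et al.\ (2007), Cuesta-Albertos et al.\ (2009) obtained a consistent test from a single random direction, and aggregated several directions to gain power. Garc\'ia-Portugu\'es, Navarro-Esteban, and Cuesta-Albertos (2023) integrated over all directions instead. In their simulations this generally improved on fifty random directions. Borodavka and Ebner (2023) maximize over the directions, and Jiang and Pham (2025) project onto the observations themselves. A basic question lies behind these proposals: what is lost by looking at only $m$ random directions, and how large must $m$ be for nothing to be lost?

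To our knowledge, the choice of $m$ for this problem has been guided only by simulation. Minimax theory is available when all the data are used (Ingster and Suslina, 2003; Lacour and Pham Ngoc, 2014) and when the whole Radon transform is observed (Ingster et al., 2011). Liu et al.\ (2018) and Szab\'o et al.\ (2023) quantify the cost of other random compressions, namely sketches of a kernel matrix and messages of limited length. Tran and Schreuder (2025) study the number of slices in a two-sample test, with the separation measured in the sliced distance itself. None of these results says how small the projections of a density that is far from uniform can be along most directions.

We answer the question, up to constants, in fixed dimension $q\ge2$ and for Sobolev smoothness $s>q/2$. Theorem \ref{th:main} gives the minimax separation radius of the tests of the projected hypothesis, for all $n$ and $m$. There are three regimes. With few directions the hardest alternatives oscillate in a thin tube about a great circle, which the directions miss. To show that no alternative is harder, we prove a sharp uncertainty principle for spherical harmonics (Theorem \ref{th:up} and Corollary \ref{co:up}).

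Section \ref{sec:tests} states the minimax theorem, constructs an optimal test, and draws the consequences for existing tests. Section \ref{sec:harm} presents the results on spherical harmonics, and Section \ref{sec:closing} closes with some remarks. Appendix \ref{sec:proofs} has the proofs, which use the known results of Appendix \ref{sec:required} and the lemmas of Appendix \ref{sec:aux}.

\section{Projection tests: A minimax theory}\label{sec:tests}

\subsection{Genesis}

Let $F_q$ be the cumulative distribution function (cdf) of $\gamma'X$ for $X\sim\nu$, which is the same for all $\gamma\in\Om$. Let $F_{n,\gamma}$ be the empirical cdf of $\gamma'X_1,\ldots,\gamma'X_n$, and put
\[
D_{n,\gamma}:=\sup_x|F_{n,\gamma}(x)-F_q(x)|,\qquad
Q^w_{n,\gamma}:=n\int_{-1}^1(F_{n,\gamma}-F_q)^2\,w(F_q)\rd F_q .
\]
Throughout, $\Gamma=(\gamma_1,\ldots,\gamma_m)$ consists of independent directions with distribution $\nu$, independent of the sample. The test of Cuesta-Albertos et al.\ (2009) rejects for large values of $\max_jD_{n,\gamma_j}$. The projected-ecdf tests of Garc\'ia-Portugu\'es et al.\ (2023) reject for large values of $P^w_{n,q}:=\int Q^w_{n,\gamma}\,\nu(\mathrm d\gamma)$. The weights $w\equiv1$ and $w(u)=1/(u(1-u))$ give their Cram\'er--von Mises (CvM) and Anderson--Darling (AD) tests.

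Whatever statistic is used, the random projection method replaces $\Hc_0$ by
\[
\Hc_0^\Gamma:\ \gamma_j'X\text{ has cdf }F_q\text{ for all }j=1,\ldots,m .
\]
We study the best that any test of $\Hc_0^\Gamma$ can do.

\subsection{The separation radius}

Assume $q\ge2$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$. The space $\Ec_k$ of spherical harmonics of degree $k\ge1$ has dimension $d_k\asymp k^{q-1}$. Its reproducing kernel is $Z_k(x'y)$, where $Z_k:=(1+\frac{2k}{q-1})C_k^{(q-1)/2}$ is a Gegenbauer polynomial and $|Z_k|\le Z_k(1)=d_k$ on $[-1,1]$; see Dai and Xu (2013). The component of $f$ in $\Ec_k$ is thus $f_k(\gamma)=\int f(x)Z_k(\gamma'x)\,\nu(\mathrm dx)$.

Fix $s>q/2$ and $R>0$, and define the Sobolev class
\[
\Fc:=\Big\{f:\ 1+f\text{ is a probability density with respect to }\nu,\ \sum_{k\ge1}k^{2s}\|f_k\|^2\le R^2\Big\}.
\]
We write $\mathrm P_f$ for the distribution with density $1+f$, and $\E_f$ for the expectation over $\Gamma$ and a sample from $\mathrm P_f$. Since $\|f_k\|_\infty^2\le d_k\|f_k\|^2$, these densities are bounded by $L:=1+R(\sum_kd_kk^{-2s})^{1/2}<\infty$. A distribution on $[-1,1]$ is determined by its moments, so
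\begin{equation}\label{eq:null}
\mathrm P_f\text{ satisfies }\Hc_0^\Gamma\iff f_k(\gamma_j)=0\text{ for all }k\ge1\text{ and }j\le m .
\end{equation}

\begin{definition}[Projection tests]\label{def:test}
Let $\alpha,\beta>0$ with $\alpha+\beta<1$. A \emph{projection test} of level $\alpha$ is a measurable function $\varphi(X_1,\ldots,X_n,\Gamma)\in[0,1]$ such that $\E_f[\varphi\mid\Gamma]\le\alpha$ for every $\Gamma$ and every $f\in\Fc$ satisfying $\Hc_0^\Gamma$. The \emph{separation radius} $\rho_{n,m}$ is the infimum of the $\rho>0$ for which some such test has $\E_f\varphi\ge1-\beta$ for all $f\in\Fc$ with $\|f\|\ge\rho$.
\end{definition}

The definition covers every aggregation of one-dimensional tests that is valid under arbitrary dependence, such as Bonferroni's. It also lets $\varphi$ use the whole sample. We restrict the hypothesis and not the input because $q+1$ generic projections of an observation determine it. Two tests calibrated under $\Hc_0$ alone are treated in Section \ref{sec:compare}.

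The letters $c$ and $C$ denote positive constants that may change between occurrences. In this section they, and the constants implicit in $\asymp$, depend only on $(q,s,R,\alpha,\beta)$, and on $\eps$ when it appears.

\begin{theorem}[Minimax separation radius]\label{th:main}
Let $q\ge2$ and $s>q/2$. For all $n\ge2$ and $m\ge1$,
\[
\rho_{n,m}\asymp K_{n,m}^{-s},\qquad K_{n,m}:=\min\big\{K^{(1)},K^{(2)},K^{(3)}\big\},
\]
where
\[
K^{(1)}:=m^{2/(q-1)}\log n,\qquad K^{(2)}:=(n^2m)^{1/(4s+2q-1)},\qquad K^{(3)}:=n^{2/(4s+q)} .
\]
The upper bound is attained by the test in Algorithm \ref{algo}.
\end{theorem}

The number $K_{n,m}$ is, in order, the highest degree at which departures from uniformity can be resolved. Table \ref{tab} describes the regimes. The last rate is also the minimax rate among all tests of $\Hc_0$: take $\Pi_\Gamma$ to be the identity in Step 2 of the proof of the lower bound.

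\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Directions & Order of $\rho_{n,m}$ & Limiting factor\\
\midrule
$m\le m_1$ & $(m^{2/(q-1)}\log n)^{-s}$ & The directions miss a tube about a great circle\\
$m_1\le m\le m_2$ & $(n^2m)^{-s/(4s+2q-1)}$ & The projections retain only part of a diffuse signal\\
$m\ge m_2$ & $n^{-2s/(4s+q)}$ & Sampling noise alone\\
\bottomrule
\end{tabular}
\caption{\small The regimes for $n\ge3$. Here $m_1:=\{n^2(\log n)^{-(4s+2q-1)}\}^{(q-1)/(8s+3q-1)}$ and $m_2:=n^{2(q-1)/(4s+q)}$.}\label{tab}
\end{table}

\begin{corollary}[Number of directions]\label{co:number}
Let $q\ge2$, $s>q/2$, and $m=m(n)$. As $n\to\infty$:
\begin{enumerate}
\item[(i)] If $m$ is bounded, then $\rho_{n,m}\asymp(\log n)^{-s}$.
\item[(ii)] $\rho_{n,m}=O(n^{-s/(2s+q+1)})$ if and only if $\liminf m\,(\log n)^{(q-1)/2}n^{-(q-1)/(4s+2q+2)}>0$.
\item[(iii)] $\rho_{n,m}=O(n^{-2s/(4s+q)})$ if and only if $\liminf m\,n^{-2(q-1)/(4s+q)}>0$.
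\end{enumerate}
\end{corollary}

\begin{remark}
Randomness of the directions matters. If $\Gamma$ is fixed in advance and $d_k>m$, some non-zero $f\in\Ec_k$ vanishes on $\Gamma$. By \eqref{eq:null}, the radius is then at least $cm^{-s/(q-1)}$ for every $n$. For large $n$, random directions resolve degrees beyond $m^{2/(q-1)}$, while fixed ones stop at order $m^{1/(q-1)}$.
\end{remark}

\subsection{An optimal test in $U$-statistic form}

For an integer $K\ge1$, consider the following statistic of the type of Neyman's smooth test:
\[
U_{n,\gamma}:=\frac1{n(n-1)}\sum_{i\ne l}\sum_{k=1}^KZ_k(\gamma'X_i)Z_k(\gamma'X_l).
\]
It depends on the sample only through $F_{n,\gamma}$. Under $\mathrm P_f$ it is an unbiased estimator of
\begin{equation}\label{eq:g}
g(\gamma):=\sum_{k=1}^Kf_k(\gamma)^2 .
\end{equation}

\begin{algo}[A rate-optimal projection test]\label{algo}\mbox{}
\begin{enumerate}
\item Set $K=\max\{1,\lfloor aK_{n,m}\rfloor\}$, where $a\in(0,1]$ is a sufficiently small constant.
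\item Compute the $(1-\alpha/(2m))$-quantile $u$ of $U_{n,\gamma}$ under $\Hc_0$, and
\[
\tau:=\frac L{m(n-1)}\Big(\sum_{k=1}^K\sum_{j,l=1}^mZ_k(\gamma_j'\gamma_l)^2\Big)^{1/2}.
\]
\item Reject if $\bar U:=m^{-1}\sum_jU_{n,\gamma_j}>2\tau/\sqrt\alpha$ or if $\max_jU_{n,\gamma_j}>u$.
\end{enumerate}
\end{algo}

The average detects alternatives that are spread over the hypersphere. The maximum detects concentrated ones, even when no direction falls where they are concentrated.

\subsection{Consequences for the ecdf-based tests}\label{sec:compare}

Cuesta-Albertos et al.\ (2009) calibrate their test under $\Hc_0$, conditionally on $\Gamma$, so it need not satisfy Definition \ref{def:test} exactly. The lower bound nevertheless applies to it, and to the Monte Carlo approximation of the projected CvM test.

\begin{proposition}[Random directions]\label{pr:ccf}
Let $q\ge2$, $s>q/2$, and let $m=m(n)$ be arbitrary. Take as statistic either $\max_jD_{n,\gamma_j}$ or $m^{-1}\sum_jQ^1_{n,\gamma_j}$, and reject when it exceeds its $(1-\alpha)$-quantile under $\Hc_0$ given $\Gamma$. For every $\eps>0$ there are $f^{(n)}\in\Fc$ with $\|f^{(n)}\|\ge cK_{n,m}^{-s}$ against which the power is at most $\alpha+\eps+o(1)$.
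\end{proposition}

\begin{proposition}[All directions]\label{pr:int}
Let $q\ge2$ and $s>q/2$. The CvM and AD tests that reject when $P^w_{n,q}$ exceeds its null $(1-\alpha)$-quantile have power at least $1-\beta$ against every $f\in\Fc$ with $\|f\|\ge Cn^{-s/(2s+q+1)}$.
\end{proposition}

In the worst case, therefore, the advantage of integrating is exponential. To detect all departures of a small size $\rho$, the integrated tests need a sample size that is polynomial in $1/\rho$. A projection test with fixed $m$ needs $\log n$ to be at least of order $\rho^{-1/s}$. Corollary \ref{co:number}(ii) gives the number of directions with which a projection test attains the rate in Proposition \ref{pr:int}.

\section{Connection with the concentration of spherical harmonics}\label{sec:harm}

By \eqref{eq:null} and \eqref{eq:g}, what matters is how small a spherical harmonic can be at $m$ random points. In this section harmonics may be complex-valued, and constants depend only on $q$, and on $\eps$ when it appears.

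\subsection{Gaussian beams}

Let $\Zc:=\{z=u+\mathrm iv:u,v\in\Om,\ u'v=0\}$. Each $z\in\Zc$ determines the plane spanned by $u$ and $v$, and the great circle in it. Let $\Delta_z(x)$ be the distance from $x$ to this plane, so that $|z'x|^2=1-\Delta_z(x)^2$ on $\Om$. Primes denote transposition without conjugation. Under $\nu$, $\Delta_z^2$ has the $\mathrm{Beta}(\frac{q-1}2,1)$ distribution. Hence the tube $T_z(r):=\{x\in\Om:\Delta_z(x)<r\}$ satisfies
\[
\nu(T_z(r))=\min(r,1)^{q-1}.
\]
The \emph{Gaussian beam} of degree $k$ is $b_z(x):=\kappa_k(z'x)^k\in\Ec_k$, with $\kappa_k>0$ such that $\|b_z\|=1$. The beta integral gives
\begin{equation}\label{eq:beam}
\kappa_k^2\asymp k^{(q-1)/2},\qquad|b_z|^2\le\kappa_k^2e^{-k\Delta_z^2},\qquad\int_{\Om\setminus T_z(r)}|b_z|^2\rd\nu\le Ce^{-kr^2/2}.
\end{equation}

\subsection{An uncertainty principle}

The $L^p$ bounds of Sogge (1986) imply that a harmonic of degree $k$ cannot have half of its squared norm on a set of measure less than $ck^{-(q-1)/2}$. On larger sets it can, by \eqref{eq:beam}. The next theorem shows that it must then leave a definite amount of mass outside the set, in a small region that is the same for all harmonics.

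\begin{theorem}[Localized uncertainty principle]\label{th:up}
Let $q\ge2$. There are $\delta_0,C>0$ with the following property. Let $K\ge1$, $0<\delta\le\delta_0$, and $A:=1+K\delta^{2/(q-1)}$. For every Borel set $E\subset\Om$ with $\nu(E)\le\delta$ there is an open set $E^+$ with $\nu(E^+)\le CA^C\delta$ such that
\begin{equation}\label{eq:up}
\int_E|Y|^2\rd\nu\le\frac12\|Y\|^2+e^{CA}\int_{E^+\setminus E}|Y|^2\rd\nu\qquad\text{for all }Y\in\Ec_k,\ 1\le k\le K .
\end{equation}
\end{theorem}

\begin{corollary}[Remez inequality for spherical harmonics]\label{co:up}
If $q\ge2$, $Y\in\Ec_k$, and $\nu(E)\le1/2$, then
\[
\int_{\Om\setminus E}|Y|^2\rd\nu\ge c\exp\big(-Ck\,\nu(E)^{2/(q-1)}\big)\|Y\|^2 .
\]
\end{corollary}

\begin{remark}
By \eqref{eq:beam}, beams and tubes show that Corollary \ref{co:up} is optimal up to $c$ and $C$, for every $k$ and every value of $\nu(E)$. Lower bounds of this kind for general spherical polynomials are given by Marzo and Ortega-Cerd\`a (2008) and Dicke and Veseli\'c (2022). That larger class cannot have this exponent, since a polynomial of degree $k$ can concentrate on a cap of measure of order $k^{-q}$. For $q=2$, the exponent $k\nu(E)^2$ parallels the product of measures in the uncertainty principle of Nazarov (1993).
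\end{remark}

\begin{remark}
The deep external input to Theorem \ref{th:up} is the Kakeya--Nikodym estimate of Blair and Sogge (2017). We convert it into correlation with a beam, in the spirit of refined Strichartz inequalities (B\'egout and Vargas, 2007). We then bound that correlation by a geometric mean of $|Y|$ over a tube, using Jensen's formula on a family of ellipses. The tubes are counted by the intersection argument of C\'ordoba (1977).
\end{remark}

\subsection{Harmonics at random directions}

The following dichotomy corresponds to the two parts of Algorithm \ref{algo}. The factor $m$ in its second option comes from the localization in Theorem \ref{th:up}. It is what makes the upper bound in Theorem \ref{th:main} sharp near $m=m_1$.

\begin{proposition}\label{pr:sample}
Let $q\ge2$, $\eps\in(0,1)$, and $m,K\ge1$. Let $g=\sum_{k=1}^K|Y_k|^2$ with non-random $Y_k\in\Ec_k$. With probability at least $1-\eps$,
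\[
\frac1m\sum_{j=1}^mg(\gamma_j)\ge\frac18\int g\rd\nu\qquad\text{or}\qquad\max_{j\le m}g(\gamma_j)\ge c\,m\exp\big(-C_0Km^{-2/(q-1)}\big)\int g\rd\nu,
\]
where $c$ and $C_0$ depend only on $q$ and $\eps$.
\end{proposition}

\section{Closing remarks}\label{sec:closing}

One random direction identifies the uniform distribution, but the identification is exponentially unstable. Theorem \ref{th:main} shows how the instability disappears as directions are added, and that a polynomial number of them restores the minimax rate.

The results have limits. They concern worst-case orders, and their constants are not explicit, so they neither prescribe a numerical value of $m$ nor describe the regime $q\to\infty$. Algorithm \ref{algo} requires knowledge of $s$ and $R$. Natural next questions are adaptation to unknown smoothness, the range $s\le q/2$, and whether directions chosen from the data can avoid the first regime.

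\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:tests}}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Fix $\eps\in(0,1)$ and a projection test $\varphi$ of level $\alpha$. We find $f\in\Fc$ with $\|f\|\ge cK_{n,m}^{-s}$ and $\E_f\varphi\le\alpha+3\eps$. Taking $3\eps<1-\alpha-\beta$ then gives the bound.

Let $V_K$ be the real space $\Ec_1\oplus\cdots\oplus\Ec_K$, of dimension $N\asymp K^q$. On $V_K$ we have $\|f\|_\infty^2\le N\|f\|^2$. Hence there is $c_0>0$ such that
\begin{equation}\label{eq:small}
f\in V_K,\ \|f\|\le c_0K^{-s}\quad\Longrightarrow\quad f\in\Fc,\ \|f\|_\infty\le\tfrac12K^{q/2-s}\le\tfrac12 .
\end{equation}
Let $\Pi_\Gamma$ be the orthogonal projection of $V_K$ onto the span of $\{Z_k(\gamma_j'\cdot):k\le K,\ j\le m\}$. It maps each $\Ec_k$ into itself. If $f$ is as in \eqref{eq:small}, so is $f^0:=f-\Pi_\Gamma f$, and $f^0$ satisfies $\Hc_0^\Gamma$ by \eqref{eq:null}. Therefore $\E_{f^0}[\varphi\mid\Gamma]\le\alpha$.

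\emph{Step 1: a beam.} Let $K=\lceil MK^{(1)}\rceil$ for a large constant $M\ge2$, so that $K^{(q-1)/2}\ge m$. Let $f=\sqrt2\,c_0K^{-s}\operatorname{Re}b_z$ for a fixed beam of degree $K$. Then $\|f\|=c_0K^{-s}$.

Put $r=(\eps/m)^{1/(q-1)}$. With probability at least $1-\eps$, no $\gamma_j$ lies in $T_z(r)$. The unit vectors $d_K^{-1/2}Z_K(\gamma_j'\cdot)$ have Gram matrix $G=(Z_K(\gamma_j'\gamma_l)/d_K)_{j,l}$. In the Frobenius norm,
\[
\E\|G-I\|_{\mathrm F}^2=m(m-1)/d_K\le CM^{-(q-1)} .
\]
For large $M$, the eigenvalues of $G$ are thus at least $1/2$ with probability at least $1-\eps$. When both events occur, \eqref{eq:beam} gives
\[
\|\Pi_\Gamma f\|^2\le\frac2{d_K}\sum_{j=1}^mf(\gamma_j)^2\le\frac{Cm\kappa_K^2}{d_K}e^{-Kr^2}\le Cn^{-M\eps^{2/(q-1)}}\le\frac{\eps^2}n,
\]
for all $n\ge2$ if $M$ is large. The Kullback--Leibler divergence of $\mathrm P_f$ from $\mathrm P_{f^0}$ is at most the $\chi^2$ divergence, which is at most $2\|\Pi_\Gamma f\|^2$. By Pinsker's inequality, the $n$-fold products are within $\eps$ in total variation. Hence $\E_f\varphi\le\alpha+3\eps$, with $\|f\|\ge c(K^{(1)})^{-s}$.

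\emph{Step 2: a diffuse alternative.} We use Ingster's mixture method conditionally on $f^0$. Let $K=\lceil\min(K^{(2)},K^{(3)})\rceil$ and $\rho=c_1K^{-s}$ with $c_1\le c_0$. Draw $f$ uniformly from the sphere of radius $\rho$ in $V_K$, independently of $\Gamma$. The rank $N_\Gamma$ of $\Pi_\Gamma$ is at most $\min(N,mK)$.

Given $\Gamma$ and $f^0$, we have $f=f^0+t\xi$, where $t^2=\rho^2-\|f^0\|^2$ and $\xi$ is uniform on the unit sphere of the range of $\Pi_\Gamma$. Let $\mathrm Q$ be the resulting mixture of the laws $\mathrm P_f^{\otimes n}$, and let $\tilde\xi$ be an independent copy of $\xi$. Then
\[
1+\chi^2\big(\mathrm Q,\mathrm P_{f^0}^{\otimes n}\big)=\E\Big(1+t^2\int\frac{\xi\tilde\xi}{1+f^0}\rd\nu\Big)^n\le\E\exp\Big(nt^2\Big\langle\frac\xi{1+f^0},\tilde\xi\Big\rangle\Big)\le\exp\Big(\frac{2n^2t^4}{N_\Gamma}\Big).
\]
Here we used that the quantity raised to the power $n$ is positive, that $\|\xi/(1+f^0)\|\le2$, and that $\E e^{\langle h,\tilde\xi\rangle}\le e^{\|h\|^2/(2N_\Gamma)}$ for fixed $h$. The total variation distance is at most $(\frac12\log(1+\chi^2))^{1/2}\le nt^2N_\Gamma^{-1/2}$. Since $\E[t^2\mid\Gamma]=\rho^2N_\Gamma/N$, the power of $\varphi$ averaged over $f$ is at most
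\[
\alpha+\frac{n\rho^2\min(N,mK)^{1/2}}N\le\alpha+Cc_1^2\min\Big\{\frac n{K^{2s+q/2}},\frac{n\sqrt m}{K^{2s+q-1/2}}\Big\}\le\alpha+Cc_1^2 .
\]
For small $c_1$, some $f$ with $\|f\|=\rho$ therefore has $\E_f\varphi\le\alpha+\eps$. Of the two alternatives constructed, the one with the larger norm is the required $f$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}]
Under $\Hc_0^\Gamma$, Lemma \ref{le:mom}(i) and Chebyshev's inequality show that $\bar U>2\tau/\sqrt\alpha$ has conditional probability at most $\alpha/2$. Each $U_{n,\gamma_j}$ has its null distribution, so the same holds for $\max_jU_{n,\gamma_j}>u$. Thus Algorithm \ref{algo} is a projection test of level $\alpha$.

If $aK_{n,m}<1$, no $f\in\Fc$ has $\|f\|\ge Ra^{-s}K_{n,m}^{-s}$, and there is nothing to prove. So assume $aK_{n,m}/2\le K\le aK_{n,m}$. Let $\eps=\beta/3$, and let $f\in\Fc$ satisfy $\|f\|\ge MK^{-s}$ for a large constant $M\ge2R$. The function \eqref{eq:g} satisfies
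\[
\int g\rd\nu\ge\|f\|^2-R^2K^{-2s}\ge\tfrac12M^2K^{-2s}.
\]
Since $K\le\min(K^{(2)},K^{(3)})$,
\[
\E\tau^2\le\frac C{n^2}\sum_{k=1}^K\Big(\frac{d_k^2}m+d_k\Big)\le\frac C{n^2}\Big(\frac{K^{2q-1}}m+K^q\Big)\le CK^{-4s}.
\]
With probability at least $1-2\eps$, therefore, $\tau\le CK^{-2s}$ and the conclusion of Proposition \ref{pr:sample} holds. Fix such a $\Gamma$. It suffices to show that the conditional probability of not rejecting is at most $\eps$.

Under the first option of Proposition \ref{pr:sample}, the conditional mean of $\bar U$ is at least $cM^2\tau$. Lemma \ref{le:mom}(i) and Chebyshev's inequality give the claim for large $M$.

Under the second option, since $K\le aK^{(1)}$, some $j$ has
\[
g(\gamma_j)\ge cM^2K^{-2s}\,m\,n^{-C_0a}.
\]
Put $\omega=2s+q-1/2$ and $b=(q-1)/(8\omega)$, and fix $a=\min\{1,b/(4C_0)\}$. If $m\ge n^b$, then $K\le K^{(2)}$ gives $K^\omega\le nm^{1/2}\le n^{1-b/4}m^{3/4}$. If $m<n^b$, then $K\le K^{(1)}$ gives $K^\omega\le n^{1/4}(\log n)^\omega\le Cn^{1/2}$. In both cases $K^\omega n^{C_0a}\le Cnm^{3/4}$. Hence
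\[
g(\gamma_j)\ge cM^2\,m^{1/4}K^{q-1/2}/n .
\]
On the other hand, $n\ge K^{2s+q/2}\ge K^{q-1/2}$, so Lemma \ref{le:mom}(ii) and Markov's inequality give $u\le Cm^{1/4}K^{q-1/2}/n$. The value of $\tau$ for the single direction $\gamma_j$ is at most $CK^{q-1/2}/n$. By Lemma \ref{le:mom}(i) for that direction, $U_{n,\gamma_j}\le u$ has conditional probability at most $\eps$ for large $M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:number}]
Part (i) is immediate. For (ii), both $K^{(2)}$ and $K^{(3)}$ always exceed $n^{1/(2s+q+1)}$, so the condition is $K^{(1)}\ge cn^{1/(2s+q+1)}$. For (iii), we have $(K^{(2)}/K^{(3)})^{4s+2q-1}=m/(K^{(3)})^{q-1}$. If this ratio is bounded below, then also $K^{(1)}\ge c(K^{(3)})^2\ge cK^{(3)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:ccf}]
The proof of the lower bound used the level condition only for $f^0$ with $\|f^0\|_\infty\le K_{n,m}^{q/2-s}$, and this bound tends to zero. It suffices to show that the rejection probability is at most $\alpha+o(1)$, uniformly over $m$, $\Gamma$, and such $f^0$ satisfying $\Hc_0^\Gamma$.

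Replace the two statistics by $\sqrt n\max_jD_{n,\gamma_j}$ and $(m^{-1}\sum_jQ^1_{n,\gamma_j})^{1/2}$. Under $\Hc_0^\Gamma$, each has the form $\|\mathbb G_n\|_\Gamma$. Here $\mathbb G_n$ is the centred empirical process indexed by caps, and $\|\cdot\|_\Gamma$ is a seminorm bounded by the supremum norm. Caps form a Vapnik--Chervonenkis class. So $\mathbb G_n$ converges weakly to the $\nu$-Brownian bridge $\mathbb G$ along any sequence of distributions tending to $\nu$ in total variation (van der Vaart and Wellner, 1996, Section 2.8). Thus the bounded Lipschitz distance between the laws of $\|\mathbb G_n\|_\Gamma$ and $\|\mathbb G\|_\Gamma$ tends to zero with the required uniformity.

Let $G_\Gamma$ be the cdf of $\|\mathbb G\|_\Gamma$, and let $W^2$ have the limiting CvM distribution. If $\|\mathbb G\|_\Gamma\le t$, at least half of the $m$ projected CvM functionals of $\mathbb G$ are at most $2t^2$. Hence $G_\Gamma(t)\le2\Prob(W^2\le2t^2)$, and there is $t_0>0$ with $G_\Gamma(3t_0)\le(1-\alpha)/2$ for all $\Gamma$. Also $G_\Gamma(t_0)\ge p_0:=\Prob(\|\mathbb G\|_\infty\le t_0)>0$.

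Gaussian measures are log-concave, so $\log G_\Gamma$ is concave. Therefore $G_\Gamma$ is Lipschitz on $[2t_0,\infty)$ with constant $t_0^{-1}\log(1/p_0)$. It follows that the cdfs of the statistic under $\nu$ and under $\mathrm P_{f^0}$ both equal $G_\Gamma+o(1)$, uniformly on $[3t_0,\infty)$. The critical value eventually lies in this interval, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:int}]
Let $\|\cdot\|_w$ be the $L^2$ norm for the measure $\nu(\mathrm d\gamma)\,w(F_q(x))\rd F_q(x)$, and let $S(\gamma,x)=\mathrm P_f(\gamma'X\le x)-F_q(x)$. Then $P^w_{n,q}=\|\mathbb G_n+\sqrt nS\|_w^2$, and
\[
\E_f\|\mathbb G_n\|_w^2\le L^2\int_0^1u(1-u)w(u)\rd u\le L^2 .
\]
By Markov's inequality the critical value is at most $L^2/\alpha$. It thus suffices to make $n\|S\|_w^2$ larger than a constant.

By the Funk--Hecke formula, $S(\gamma,x)=\sum_k\lambda_k(x)f_k(\gamma)$, where, for some $c_q>0$,
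\[
\lambda_k(x)=\frac1{d_k}\int_{-1}^xZ_k\rd F_q=-c_q\frac{(k-1)!}{(k+q-1)!}(1-x^2)^{q/2}C_{k-1}^{(q+1)/2}(x).
\]
These are the coefficients computed by Garc\'ia-Portugu\'es et al.\ (2023). Darboux's formula (Szeg\H o, 1975, Theorem 8.21.8) gives $\int_{-1/2}^{1/2}C_{k-1}^{(q+1)/2}(x)^2\rd x\ge ck^{q-1}$. As $w\ge1$, we get $\|S\|_w^2\ge c\sum_kk^{-q-1}\|f_k\|^2$. With $K=\lceil n^{1/(2s+q+1)}\rceil$ and $\|f\|\ge MK^{-s}$, $M\ge2R$, this yields $n\|S\|_w^2\ge cnK^{-q-1}(\|f\|^2-R^2K^{-2s})\ge cM^2$.
\end{proof}

\subsection{Proofs of Section \ref{sec:harm}}

Let $\mu$ be the orthogonally invariant probability on $\Zc$, and let $\mu_k:=d_k\mu$. The \emph{beam transform} $\Bc:\Ec_k\to L^2(\mu_k)$ and its adjoint are
\[
\Bc Y(z):=\int Yb_z\rd\nu,\qquad\Bc^*\Phi=\int\Phi(z)\,\bar b_z\,\mu_k(\mathrm dz).
\]
Clearly $\|\Bc Y\|_\infty\le\|Y\|$. The other properties of $\Bc$ that we need are proved in Appendix \ref{sec:aux}.

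\begin{proof}[Proof of Theorem \ref{th:up}]
Take $\delta_0$ from Lemma \ref{le:jensen}. Put $\eta=\delta^{1/(q-1)}$ and $r=(\delta/\delta_0)^{1/(q-1)}\le1$. Let $Y\in\Ec_k$ with $k\le K$ and $\|Y\|=1$. We may assume $\|Y1_E\|^2>1/2$, since otherwise \eqref{eq:up} is trivial. Lemma \ref{le:inverse} then gives
\begin{equation}\label{eq:k}
c\le k\eta^2\le A .
\end{equation}
The numbers $\lambda,\Lambda,\varsigma$ chosen below depend only on $q$ and $A$.

\emph{Step 1: a beam that correlates with $Y$ and has mass on $E$.} For $\lambda>0$, put
\[
Y^>=\Bc^*\big(\Bc Y\,1_{\{|\Bc Y|>\lambda\}}\big),\qquad Y^\le=\Bc^*\big(\Bc Y\,1_{\{|\Bc Y|\le\lambda\}}\big).
\]
By Lemma \ref{le:frame}, $Y=Y^>+Y^\le$, $\|Y^\le\|\le1$, and $\|\Bc Y^\le\|_\infty\le C\lambda$. By Lemma \ref{le:inverse}, we can choose $\lambda=cA^{-C}$ such that $\|Y^\le1_E\|\le1/4$. Then
\[
\frac14<\|Y^>1_E\|\le\int_{\{|\Bc Y|>\lambda\}}|\Bc Y(z)|\,\|b_z1_E\|\,\mu_k(\mathrm dz)\le\frac1\lambda\sup_{|\Bc Y(z)|>\lambda}\|b_z1_E\|,
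\]
because $\int|\Bc Y|^2\rd\mu_k=1$. So there is $z\in\Zc$ with $|\Bc Y(z)|>\lambda$ and $\|b_z1_E\|^2\ge\lambda^2/16$.

Let $w=\Lambda\eta$, where $\Lambda=CA$. By \eqref{eq:beam} and \eqref{eq:k}, we can take this $C$ so large that $w\ge r$ and the integral of $|b_z|^2$ outside $T_z(w)$ is at most $\lambda^2/32$. Since $|b_z|^2\le\kappa_k^2\le CA^{(q-1)/2}/\delta$, we obtain
\begin{equation}\label{eq:rich}
\nu(E\cap T_z(w))\ge\varsigma\delta,\qquad\varsigma:=c\lambda^2A^{-(q-1)/2}.
\end{equation}
Call any point of $\Zc$ \emph{rich} if it satisfies \eqref{eq:rich}. Define $E^+$ as the union of the tubes $T_z(w)$ over all rich $z$. This open set depends on neither $k$ nor $Y$.

\emph{Step 2: the inequality.} Apply Lemma \ref{le:jensen} at the rich point found in Step 1. By \eqref{eq:k},
\[
\lambda^2\le Ce^{CA}\|Y1_{T_z(r)\setminus E}\|\le Ce^{CA}\|Y1_{E^+\setminus E}\| .
\]
As $\lambda=cA^{-C}$ and $A\ge1$, this gives $1\le e^{CA}\|Y1_{E^+\setminus E}\|^2$, which implies \eqref{eq:up}.

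\emph{Step 3: the measure of $E^+$.} Let $d(z,\zeta)$ be the sine of the largest principal angle between the planes of $z$ and $\zeta$. It is the operator norm of the difference of the two orthogonal projections, so $|\Delta_z-\Delta_\zeta|\le d(z,\zeta)$ on $\Om$. We claim that
\begin{equation}\label{eq:inter}
\nu(T_z(w)\cap T_\zeta(w))\le3w^q/d(z,\zeta).
\end{equation}
For $X\sim\nu$, let $X^*$ be the nearest point on the circle of $z$. It is uniform on that circle, independent of $\Delta_z(X)$, and satisfies $|X-X^*|\le\sqrt2\Delta_z(X)$. If $X$ lies in both tubes, then $\Delta_\zeta(X^*)\le3w$. But $\Delta_\zeta(X^*)\ge d(z,\zeta)|\cos\Theta|$ for a uniform angle $\Theta$, so this event has probability at most $3w/d(z,\zeta)$. This proves \eqref{eq:inter}.

Put $N=\lceil3/\varsigma\rceil$ and $w_1=2N^2w^q/\delta=2N^2\Lambda^q\eta$. If there were $N$ rich points at mutual distances at least $w_1$, Bonferroni's inequality with \eqref{eq:rich} and \eqref{eq:inter} would give
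\[
\nu(E)\ge N\varsigma\delta-\frac{N^2}2\,\frac{3w^q}{w_1}\ge3\delta-\frac34\delta>\delta .
\]
So a maximal $w_1$-separated family of rich points has fewer than $N$ members. Their tubes of radius $w+w_1$ cover $E^+$. Hence $\nu(E^+)\le N(w+w_1)^{q-1}\le CA^C\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:up}]
The case $\nu(E)=0$ is trivial. If $0<\nu(E)\le\delta_0$, apply \eqref{eq:up} with $K=k$ and $\delta=\nu(E)$. If $\delta_0<\nu(E)\le1/2$, Lemma \ref{le:remez} with $\eps=1/4$ shows that $|Y|^2\ge e^{-Ck}\|Y\|^2$ on a subset of $\Om\setminus E$ of measure at least $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sample}]
We may assume $\int g\rd\nu=1$. Put $\delta=4/(\eps m)$. If $\delta>\delta_0$, then $m\le C$, and Lemma \ref{le:remez} applied at $\gamma_1$ gives the second option.

Otherwise choose $t\ge0$ with $\nu(g>t)\le\delta\le\nu(g\ge t)$, and let $E=\{g>t\}$. Suppose first that $\int_{\Om\setminus E}g\rd\nu\ge1/4$. The variables $\min(g(\gamma_j),t)$ have mean $\theta\ge\max(1/4,t\delta)$ and variance at most $t\theta\le\theta^2/\delta$. Their average is below $\theta/2$ with probability at most $4/(m\delta)=\eps$. This gives the first option.

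Suppose now that $\int_Eg\rd\nu>3/4$. Summing \eqref{eq:up} over $k$, and using $g\le t$ outside $E$, we get
\[
\tfrac34\le\tfrac12+e^{CA}\,t\,\nu(E^+).
\]
Hence $t\ge c\delta^{-1}e^{-CA}$, where $A=1+K\delta^{2/(q-1)}$. Some $\gamma_j$ has $g(\gamma_j)\ge t$, except with probability at most $e^{-m\delta}\le\eps$. This gives the second option.
\end{proof}

\section{Required results on eigenfunctions and polynomials}\label{sec:required}

\begin{theorem}[Blair and Sogge, 2017, Theorem 1.1, for $\Om$]\label{th:bs}
Let $q\ge2$ and $\frac{2(q+2)}q<p<\frac{2(q+1)}{q-1}$. There is $C=C(p,q)$ such that every $Y\in\Ec_k$ with $k\ge1$ and $\|Y\|=1$ satisfies
\[
\|Y\|_{L^p(\nu)}\le Ck^{\frac{q-1}2(\frac12-\frac1p)}\Big(\sup_{z\in\Zc}\big\|Y1_{T_z(k^{-1/2})}\big\|\Big)^{\frac{2(q+1)}{p(q-1)}-1}.
\]
\end{theorem}

The original supremum is over the $\lambda^{-1/2}$-neighbourhoods of unit geodesic segments, with $\lambda^2=k(k+q-1)$. Each of them is contained in some $T_z(k^{-1/2})$.

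\begin{theorem}[Tur\'an's lemma in the form of Nazarov, 1993]\label{th:naz}
There is an absolute constant $C_1\ge2\pi$ such that, if $h$ is a trigonometric polynomial with at most $N$ terms and $S\subset[0,2\pi]$ has Lebesgue measure $|S|>0$, then $\max|h|\le(C_1/|S|)^{N-1}\sup_S|h|$.
\end{theorem}

\section{Auxiliary results}\label{sec:aux}

We identify $Y\in\Ec_k$ with a homogeneous harmonic polynomial, which can be evaluated on $\mathbb C^{q+1}$. The first lemma collects standard facts on coherent states.

\begin{lemma}\label{le:frame}
Let $Y\in\Ec_k$ and let $\Phi$ be bounded and measurable on $\Zc$. Then:
(i) $\Bc Y(z)=2^{-k}\kappa_k^{-1}Y(z)$;
(ii) $\Bc$ is an isometry, so $\Bc^*\Bc=I$;
(iii) $\|\Bc\Bc^*\Phi\|_\infty\le C\|\Phi\|_\infty$.
\end{lemma}

\begin{proof}
Let $G$ be a standard normal vector in $\mathbb R^{q+1}$. Harmonicity gives $Y(y)=\E Y(y+G)=\E[Y(G)e^{y'G-y'y/2}]$ for real $y$, and hence for complex $y$. Take $y=tz$, use $z'z=0$, and compare the coefficients of $t^k$. This gives $Y(z)=\E[Y(G)(z'G)^k]/k!$, which is $\Bc Y(z)$ times a constant depending only on $k$ and $q$. For $Y=\bar b_z$ we have $\Bc Y(z)=1$ and $Y(z)=2^k\kappa_k$. This proves (i).

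The operator $\Bc^*\Bc$ commutes with rotations and has trace $d_k$. As $\Ec_k$ is irreducible, Schur's lemma gives (ii).

By (i), the kernel of $\Bc\Bc^*$ is $(z'\bar\zeta/2)^k$, and $|z'\bar\zeta/2|\le1$. Let $\ell=\lfloor k/2\rfloor$. Part (ii) for a beam of degree $\ell$ gives $\int|z'\bar\zeta/2|^{2\ell}\mu(\mathrm d\zeta)=1/d_\ell$, with $d_0=1$. Thus $\int|z'\bar\zeta/2|^k\mu_k(\mathrm d\zeta)\le d_k/d_\ell\le C$, which proves (iii).
\end{proof}

\begin{lemma}\label{le:jensen}
There is $\delta_0\in(0,1/2]$ such that, if $Y\in\Ec_k$, $z\in\Zc$, $0<r\le1$, and $\nu(E)\le\delta_0r^{q-1}$, then
\[
|\Bc Y(z)|^2\le C(kr^2)^{-(q-1)/2}e^{kr^2}\,\|Y\|\,\|Y1_{T_z(r)\setminus E}\| .
\]
\end{lemma}

\begin{proof}
We may assume $z=(1,\mathrm i,0,\ldots,0)'$ and $Y(z)\ne0$. We use twice the following consequence of Jensen's formula: for a polynomial $h$ in one complex variable, $\log|h(0)|$ is at most the mean of $\log|h|$ on the unit circle.

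Let $W$ be uniform on the ball of radius $r$ in $\mathbb C^{q-1}$, and let $z_W=(1,\mathrm i,W)$. The law of $W$ is invariant under multiplication by $e^{\mathrm i\theta}$. The polynomial $h(t)=Y(1,\mathrm i,tW)$ therefore gives
\[
\log|Y(z)|\le\E\log|Y(z_W)| .
\]
Next take $h(t)=Y((z_W+t\bar z_W)/2)$. By homogeneity, $h(0)=2^{-k}Y(z_W)$ and
\[
|h(e^{2\mathrm i\theta})|=\big|Y\big(\cos\theta,\sin\theta,\operatorname{Re}(e^{-\mathrm i\theta}W)\big)\big| .
\]
For each $\theta$, $\operatorname{Re}(e^{-\mathrm i\theta}W)$ is distributed as $V:=\operatorname{Re}W$. Let $\sigma$ be the law of $(\cos\Theta,\sin\Theta,V)/(1+|V|^2)^{1/2}$, where $\Theta$ is an independent uniform angle. Since $(1+|V|^2)^k\le e^{kr^2}$, the two inequalities and Lemma \ref{le:frame}(i) give
\begin{equation}\label{eq:geo}
\kappa_k^2|\Bc Y(z)|^2\le e^{kr^2}\exp\int\log|Y|^2\rd\sigma .
\end{equation}

The probability $\sigma$ is carried by $T_z(r)$. The density of $V$ is at most $Cr^{-(q-1)}$ and vanishes for $|v|>r$. In the coordinates $(\theta,v)$, the density of $\nu$ is proportional to $(1+|v|^2)^{-(q+1)/2}$. So $\mathrm d\sigma/\mathrm d\nu\le C_2r^{-(q-1)}$ for some $C_2\ge1$. With $\delta_0=1/(2C_2)$ we get $t:=\sigma(E)\le1/2$.

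Put $I_1=\int|Y|^2\rd\sigma$ and $I_2=\int_{\Om\setminus E}|Y|^2\rd\sigma\le I_1$. Concavity of the logarithm, used on $E$ and on its complement, gives
\[
\exp\int\log|Y|^2\rd\sigma\le\Big(\frac{I_1}t\Big)^t\Big(\frac{I_2}{1-t}\Big)^{1-t}\le2(I_1I_2)^{1/2}\le\frac{2C_2}{r^{q-1}}\|Y\|\,\|Y1_{T_z(r)\setminus E}\|,
\]
where the first factor is $1$ if $t=0$. Combine this with \eqref{eq:geo} and \eqref{eq:beam}.
\end{proof}

\begin{lemma}\label{le:slab}
For $e\in\Om$ and $Y\in\Ec_k$,
\[
\int_{\{|e'x|\le k^{-1/2}\}}|Y|^2\rd\nu\le C\int(1+k|e'z|^2)^{-1/2}|\Bc Y(z)|^2\,\mu_k(\mathrm dz).
\]
\end{lemma}

\begin{proof}
Write $x=e\sin\theta+\xi\cos\theta$, with $|\theta|\le\pi/2$ and $\xi$ a unit vector orthogonal to $e$. Under the orthogonal maps fixing $e$, the space $\Ec_k$ splits into inequivalent irreducible subspaces indexed by $\ell=0,\ldots,k$. The $\ell$-th consists of the functions $u(\theta)S(\xi)$, where $u$ is a fixed real function and $S$ is a harmonic of degree $\ell$ on $\Omega_{q-1}$. Both sides of the inequality are invariant Hermitian forms. By Schur's lemma, it suffices to treat a unit vector $Y$ in one subspace. Put $j=k-\ell$. We show that the left side is at most $C(j+1)^{-1/2}$ and that the integral on the right is at least $c(j+1)^{-1/2}$.

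\emph{The left side.} Let $v=u\cos^{(q-1)/2}\theta$, scaled so that $\int v^2\rd\theta=1$. Then $v^2$ is the density of $\theta$ under $|Y|^2\rd\nu$. The eigenvalue equation reads
\[
\ddot v+\Psi v=0,\qquad\Psi(\theta)=N^2-\frac{M(M-1)}{\cos^2\theta},\qquad N=k+\tfrac{q-1}2,\quad M=\ell+\tfrac{q-1}2 .
\]
We have $\Psi(0)=j(N+M)+M\ge k(j+1)/2$ and $|\Psi(\theta)-\Psi(0)|\le N^2\tan^2\theta$. Take $\theta_1=c((j+1)/k)^{1/2}$ with $c$ small. Then $|\Psi-\Psi(0)|\le\Psi(0)/2$ on $[-\theta_1,\theta_1]$, and $\theta_1^{-2}\le C\Psi(0)$.

On this interval the energy $J=\dot v^2+\Psi v^2$ satisfies $|\dot J|=|\dot\Psi|v^2\le J|\dot\Psi|/\Psi$. As $\Psi$ is monotone on each side of $0$, it follows that $J(0)/2\le J\le2J(0)$. Let $\chi=(1-|\theta|/\theta_1)_+$. Multiplying the equation by $\chi^2v$ and integrating by parts gives
\[
\int\chi^2\dot v^2\le2\int\chi^2\Psi v^2+4\int\dot\chi^2v^2\le C\Psi(0).
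\]
Hence $\theta_1J(0)\le C\int\chi^2J\le C\Psi(0)$, and so $v^2\le J/\Psi\le C/\theta_1$ on $[-\theta_1,\theta_1]$. The set $\{|e'x|\le k^{-1/2}\}$ lies in $\{|\theta|\le2k^{-1/2}\}$. If $2k^{-1/2}\le\theta_1$, its mass is at most $Ck^{-1/2}/\theta_1\le C(j+1)^{-1/2}$. Otherwise $j\le C$ and the bound is trivial.

\emph{The right side.} The part of the gradient tangent to the parallels gives
\[
k(k+q-1)=\int|\nabla Y|^2\rd\nu\ge\ell(\ell+q-2)\int\frac{|Y|^2}{\cos^2\theta}\rd\nu .
\]
Since $\sin^2\theta\le\cos^{-2}\theta-1$, the polynomial $h(x)=(e'x)Y(x)$ satisfies $\|h\|^2\le C(j+1)/k$ when $\ell\ge k/2$. The same bound is trivial when $\ell<k/2$.

Write $h=h_0+(x'x)h_1$, with $h_0\in\Ec_{k+1}$ and $h_1$ homogeneous of degree $k-1$. Then $\|h_0\|\le\|h\|$, and $h=h_0$ on $\Zc$. By Lemma \ref{le:frame}(i), $(e'z)\Bc Y(z)=2\kappa_{k+1}\kappa_k^{-1}\Bc h_0(z)$, where the last transform has degree $k+1$. By Lemma \ref{le:frame}(ii),
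\[
\int|e'z|^2|\Bc Y(z)|^2\,\mu_k(\mathrm dz)\le C\|h_0\|^2\le C(j+1)/k .
\]
Jensen's inequality for the convex function $t\mapsto(1+kt)^{-1/2}$ and the probability $|\Bc Y|^2\rd\mu_k$ finishes the proof.
\end{proof}

\begin{lemma}\label{le:inverse}
There are $\vartheta_1>0$ and $\vartheta_2\in(0,1)$, depending only on $q$, such that for all $Y\in\Ec_k$ and all Borel sets $E$,
\[
\|Y1_E\|\le C\big(k\,\nu(E)^{2/(q-1)}\big)^{\vartheta_1}\|\Bc Y\|_\infty^{\vartheta_2}\|Y\|^{1-\vartheta_2}.
\]
\end{lemma}

\begin{proof}
Assume $\|Y\|=1$ and fix $\zeta\in\Zc$. For $z=u+\mathrm iv$, put $\varrho(z)=\max\{\Delta_\zeta(u),\Delta_\zeta(v)\}$. We first note that
\begin{equation}\label{eq:ball}
\mu\{\varrho\le t\}\le Ct^{2(q-1)},\qquad t>0 .
\end{equation}
It is enough to take $t\le1/2$. The event $\Delta_\zeta(u)\le t$ has probability $t^{q-1}$. Given such a $u$, the vector $v$ is uniform on the $(q-1)$-dimensional sphere orthogonal to $u$. If $\Delta_\zeta(v)\le t$, then $v$ is within $Ct$ of one of the two unit vectors of the plane of $\zeta$ that are orthogonal to $u$. This has conditional probability at most $Ct^{q-1}$.

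Let $e$ be a uniform unit vector orthogonal to the plane of $\zeta$. Then $T_\zeta(k^{-1/2})\subset\{|e'x|\le k^{-1/2}\}$. Moreover $|e'z|\ge\max\{|e'u|,|e'v|\}$, and the absolute value of a coordinate of a uniform unit vector has a finite moment of order $-1/2$. So
\[
\E(1+k|e'z|^2)^{-1/2}\le\min\big\{1,\,k^{-1/4}\E|e'z|^{-1/2}\big\}\le\min\big\{1,\,C(k\varrho(z)^2)^{-1/4}\big\}.
\]
Average Lemma \ref{le:slab} over $e$, and split $\Zc$ according to whether $k\varrho^2\le M$. By \eqref{eq:ball} and Lemma \ref{le:frame}(ii),
\[
\big\|Y1_{T_\zeta(k^{-1/2})}\big\|^2\le CM^{q-1}\|\Bc Y\|_\infty^2+CM^{-1/4}.
\]
With $M=\|\Bc Y\|_\infty^{-1/(q-1)}$, the right side is at most $C\|\Bc Y\|_\infty^{1/(4(q-1))}$. Fix $p$ as in Theorem \ref{th:bs}. That theorem and H\"older's inequality, $\|Y1_E\|\le\nu(E)^{1/2-1/p}\|Y\|_{L^p(\nu)}$, give the lemma with
\[
\vartheta_1=\frac{q-1}2\Big(\frac12-\frac1p\Big),\qquad\vartheta_2=\frac1{8(q-1)}\Big(\frac{2(q+1)}{p(q-1)}-1\Big).\qedhere
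\]
\end{proof}

\begin{lemma}\label{le:remez}
For $\eps\in(0,1)$ there is $C=C(q,\eps)$ such that $\nu\{g<e^{-CK}\max_{\Om}g\}\le\eps$ for every $K\ge1$ and every polynomial $g$ of degree at most $2K$ that is non-negative on $\Om$.
\end{lemma}

\begin{proof}
We may assume $\max g>0$. On each great circle through a maximum point, $g$ is a trigonometric polynomial with at most $4K+1$ terms. By Theorem \ref{th:naz}, the part of the circle where $g<(t/C_1)^{4K}\max g$ has length at most $t$. In polar coordinates about the maximum point, the colatitude has a bounded density and is independent of the meridian. Take $t=c\eps$.
\end{proof}

\begin{lemma}\label{le:mom}
(i) Let $f\in\Fc$ and $\theta=m^{-1}\sum_jg(\gamma_j)$, with $g$ as in \eqref{eq:g}. Given $\Gamma$, $\bar U$ has mean $\theta$ and variance at most $4\tau\theta+2\tau^2$.
(ii) Under $\Hc_0$, if $n\ge K^{q-1/2}$, then $\E U_{n,\gamma}^4\le C(K^{q-1/2}/n)^4$.
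\end{lemma}

\begin{proof}
(i) The statistic $\bar U$ is a $U$-statistic with kernel $h(x,y)=m^{-1}\sum_{j,k}Z_k(\gamma_j'x)Z_k(\gamma_j'y)$. Let $H$ be the positive semidefinite operator on $L^2(\nu)$ with this kernel. Then $H1=0$, $\langle Hf,f\rangle=\theta$, and the Hilbert--Schmidt norm satisfies $L\|H\|_{\mathrm{HS}}=(n-1)\tau$. The first projection of the kernel is $\E_fh(x,X)=Hf(x)$, and $\|Hf\|^2\le\|H\|_{\mathrm{HS}}\,\theta$. As $1+f\le L$, Hoeffding's formula bounds the variance by
\[
\frac{4L}n\|Hf\|^2+\frac{2L^2}{n(n-1)}\|H\|_{\mathrm{HS}}^2\le4\tau\theta+2\tau^2 .
\]

(ii) Now $h(x,y)=\sum_kZ_k(\gamma'x)Z_k(\gamma'y)$ is degenerate. Put $v=\E h(X_1,X_2)^2=\sum_kd_k^2\le CK^{2q-1}$. Then $|h|\le v$, and $v_1:=\sup_x\E h(x,X)^2\le\sum_kd_k^3\le CK^{3q-2}$.

Expand $\E(\sum_{i\ne l}h(X_i,X_l))^4$. A term vanishes unless each index occurs at least twice, so it involves at most four distinct indices. With four, the factors form a cycle or two double edges, and the term is $\sum_kd_k^4\le v^2$ or $v^2$. With three, the edge multiplicities are $(2,2,0)$ or $(2,1,1)$, and the Cauchy--Schwarz inequality bounds the term by $vv_1$. With two, the term is at most $v^3$. Hence
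\[
\E U_{n,\gamma}^4\le\frac C{n^8}\big(n^4v^2+n^3vv_1+n^2v^3\big)\le\frac{CK^{4q-2}}{n^4}\Big(1+\frac{K^{q-1}}n+\frac{K^{2q-1}}{n^2}\Big).\qedhere
\]
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B\'egout, P. and Vargas, A. (2007). Mass concentration phenomena for the $L^2$-critical nonlinear Schr\"odinger equation. \emph{Trans. Amer. Math. Soc.}, 359.

Blair, M. D. and Sogge, C. D. (2017). Refined and microlocal Kakeya--Nikodym bounds of eigenfunctions in higher dimensions. \emph{Comm. Math. Phys.}, 356. arXiv:1510.07724.

Borodavka, J. and Ebner, B. (2023). A general maximal projection approach to uniformity testing on the hypersphere. arXiv:2301.03482.

C\'ordoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. \emph{Amer. J. Math.}, 99.

Cuesta-Albertos, J. A., Cuevas, A., and Fraiman, R. (2009). On projection-based tests for directional and compositional data. \emph{Stat. Comput.}, 19.

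Cuesta-Albertos, J. A., Fraiman, R., and Ransford, T. (2007). A sharp form of the Cram\'er--Wold theorem. \emph{J. Theoret. Probab.}, 20.

Dai, F. and Xu, Y. (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.

Dicke, A. and Veseli\'c, I. (2022). Spherical Logvinenko--Sereda--Kovrijkine type inequality and null-controllability of the heat equation on the sphere. arXiv:2207.01369.

Garc\'ia-Portugu\'es, E., Navarro-Esteban, P., and Cuesta-Albertos, J. A. (2023). On a projection-based class of uniformity tests on the hypersphere. \emph{Bernoulli}, 29. arXiv:2008.09897.

Garc\'ia-Portugu\'es, E. and Verdebout, T. (2018). An overview of uniformity tests on the hypersphere. arXiv:1804.00286.

Ingster, Yu. I., Sapatinas, T., and Suslina, I. A. (2011). Minimax nonparametric testing in a problem related to the Radon transform. arXiv:1103.3442.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

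Jiang, T. and Pham, T. (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

Lacour, C. and Pham Ngoc, T. M. (2014). Goodness-of-fit test for noisy directional data. \emph{Bernoulli}, 20.

Liu, M., Shang, Z., and Cheng, G. (2018). Nonparametric testing under random projection. arXiv:1802.06308.

Mardia, K. V. and Jupp, P. E. (2000). \emph{Directional Statistics}. Wiley.

Marzo, J. and Ortega-Cerd\`a, J. (2008). Equivalent norms for polynomials on the sphere. \emph{Int. Math. Res. Not.} arXiv:math/0703588.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz}, 5(4).

Sogge, C. D. (1986). Oscillatory integrals and spherical harmonics. \emph{Duke Math. J.}, 53.

Szab\'o, B., Vuursteen, L., and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. \emph{Ann. Statist.}, 51.

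Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

Tran, B. T. and Schreuder, N. (2025). Minimax-optimal two-sample test with sliced Wasserstein. Preprint.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup

\end{document}
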